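\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{defi}[teo]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ad}{ad}

\title{\LARGE \bf On the range of amplitude inhomogeneities\\ that a single quantum control can compensate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a controllable $n$-level quantum system with one real control of unconstrained amplitude, which is multiplied by an unknown factor $\delta\in[a,b]$. We fix the accuracy and let $R=b/a$ go to infinity. A gate can be approximated uniformly for all $\delta\ge a$ if and only if it belongs to the closed group generated by the drift and its Zeno Hamiltonian. For any other gate and any small enough tolerance, the least possible sum of the duration of the control and its number of intervals of monotonicity lies between $c\log R/\log\log R$ and $C\log R$. The duration alone is at least a power of $\log R$. For a two-level system with purely transverse coupling, no pulse of finite duration inverts the population for all large $\delta$, while arbitrarily weak controls invert it on $[a,b]$ in time $O(\log R)$ for fixed $a$.
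\end{abstract}

\section{INTRODUCTION}

In many experiments the strength with which a field acts on a quantum system is poorly known. The propagator then solves
\begin{equation}\label{sys}
i\frac{dU}{dt}=\big(H_0+\delta u(t)H_1\big)U,\qquad U(0)=\Id,
\end{equation}
and a single real control $u$ has to work for every $\delta$ in an interval $[a,b]\subset(0,+\infty)$. Augier, Boscain and Sigalotti \cite{ABS} achieved the population inversion of a two-level system in this setting, by combining the rotating wave approximation (RWA) with the adiabatic one. Their result was extended to uncertain resonance frequencies and arbitrary gates in \cite{RABS}, and to population transfers among more levels in \cite{ABS2,LBS} (see \cite{LK,BCR,LZ} for ensemble controllability with several inputs). In \cite{ABS,RABS} the estimates are only locally uniform in $\delta$. The lower bound $a>0$ is clearly needed. The role of $b$ is less clear, since increasing $\delta$ only widens the spectral gap on which the adiabatic argument rests. We ask whether one can take $b=+\infty$ and, if not, what a large ratio $R=b/a$ costs.

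Pulses with a wide amplitude range are a classical subject in magnetic resonance and optics. Examples are the hyperbolic secant pulse \cite{SJH}, whose duration is infinite, the optimized modulations of \cite{UGR}, and the composite pulses of \cite{TKV}. They are designed for two-level systems within the RWA. The cost of robustness has been studied, for instance, in \cite{LYC,VAGS,ZD}, where errors are cancelled to a prescribed order around a nominal value. We are not aware of a criterion for $b=+\infty$, or of a lower bound for general pulses that diverges with $R$.

We show that the answer is governed by the Zeno Hamiltonian $Z$ of \cite{FP}, that is, by the part of $H_0$ which commutes with $H_1$. The gates in the closed group $G$ generated by $H_0$ and $Z$ can be reached uniformly on $[a,+\infty)$. Conversely, for any control, the propagator comes back close to $G$ on every interval $[a,b]$ of large enough ratio, and we estimate this ratio. Finally, for controllable systems, we reach every gate in time $O(\log R)$. When the oscillations of the control are counted together with its duration, this is optimal outside $G$ up to a factor $\log\log R$. When only the duration is counted, our lower bound is a smaller power of $\log R$, namely $(\log R)^{1/2-o(1)}$ for two levels, and we do not determine the exact exponent.

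Several ideas come from other works. The construction uses averages of conjugates of the drift, as in \cite{AC}, and Lie brackets of parameter-dependent fields, as in \cite{LK}. Its envelope decays exponentially, like that of \cite{SJH}. The lower bound for arbitrary controls is a noncommutative relative of the results of Green and Konyagin \cite{GK} and of Sanders \cite{San} on small values of functions with small Wiener norm. Its proof uses a variant of the localization of measures of Eldan \cite{Eld}.

\section{NOTATIONS}

We write $su(n)$ for the Lie algebra of $SU(n)$. Norms and distances of matrices refer to the operator norm, and ``h.c.'' stands for the adjoint of the preceding term. The symbol $|X|$ denotes the cardinality or the Lebesgue measure of a set $X$. The Fourier transform is $\hat f(\xi)=\int e^{i\xi\theta}f(\theta)d\theta$. For a map $F$ on $(0,+\infty)$, $\Lip(F)$ is the Lipschitz constant of $s\mapsto F(e^s)$. The constants $c,C>0$ may change from line to line. They depend on $H_0$, $H_1$ and on the parameters written as subscripts.

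\section{GENERAL FRAMEWORK AND MAIN RESULTS}

\subsection{Problem formulation}

\subsubsection{Controls and targets}

Let $H_0,H_1$ be traceless Hermitian $n\times n$ matrices which do not commute. Some results require the controllability condition
\begin{equation}\label{lie}\tag{LIE}
iH_0\text{ and }iH_1\text{ generate }su(n).
\end{equation}
A \emph{control} is a function $u\in L^\infty([0,T],\R)$, where $T=T(u)<+\infty$. We denote by $U_\delta[u]$ the solution of \eqref{sys} at time $T$. We denote by $N(u)\le+\infty$ the least number of intervals in a partition of $[0,T]$ such that $u$ is monotone in the interior of each of them. For a piecewise constant control, $N(u)$ is at most the number of pieces. Since $U_\delta[au]=U_{a\delta}[u]$, the interval $[a,b]$ can always be rescaled to $[1,R]$.

\begin{defi}
Let $\cA\subset SU(n)$ be closed and nonempty, and let $\eta>0$. A control is $\eta$-accurate on a set $D$ if $\dist(U_\delta[u],\cA)\le\eta$ for every $\delta\in D$. The infima of $T(u)$ and of $T(u)+N(u)$ among the controls which are $\eta$-accurate on $[1,R]$ are denoted by $T_\eta(R)$ and $S_\eta(R)$.
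\end{defi}

The target $\cA$ can be a single gate. It can also be the set of gates which send a given state to another one up to a phase.

\subsubsection{Interaction frame and Zeno Hamiltonian}

Let $H_1=\sum_\lambda\lambda\Pi_\lambda$ be the spectral decomposition of $H_1$. Set
\[
Z=\sum_\lambda\Pi_\lambda H_0\Pi_\lambda,\qquad
K_\omega=\sum_{\lambda-\mu=\omega}\Pi_\lambda H_0\Pi_\mu,\qquad
\Omega=\{\omega>0: K_\omega\ne0\},
\]
and $p=|\Omega|$, so that $1\le p\le n(n-1)/2$. With $\theta(t)=\int_0^tu$, we have $U_\delta[u]=e^{-i\delta\theta(T)H_1}V_\delta$, where $V_\delta$ is the propagator on $[0,T]$ of the Hamiltonian
\begin{equation}\label{inter}
\tilde H_\delta(t)=e^{i\delta\theta(t)H_1}H_0e^{-i\delta\theta(t)H_1}
=Z+\sum_{\omega\in\Omega}\big(e^{i\omega\delta\theta(t)}K_\omega+\text{h.c.}\big).
\end{equation}

\begin{defi}
We denote by $G$ the smallest closed subgroup of $SU(n)$ containing $e^{itH_0}$ and $e^{itZ}$ for every $t\in\R$.
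\end{defi}

\subsection{Main results}

\subsubsection{Results for $n$-level systems}

\begin{teo}\label{main}
Let $\cA\subset SU(n)$ be closed and nonempty.
\begin{enumerate}[(a)]
\item If $\cA\cap G\neq\emptyset$, then for every $\eta>0$ some piecewise constant control is $\eta$-accurate on $[1,+\infty)$.
\item If $0<\eta<\dist(\cA,G)$, then no control is $\eta$-accurate on $[1,+\infty)$. If moreover \eqref{lie} holds, then, for $R$ large,
\begin{gather*}
c_{\eta,\cA}\,\frac{\log R}{\log\log R}\le S_\eta(R)\le C_\eta\log R,\\
c_{\eta,\cA}\Big(\frac{\log R}{(\log\log R)^3}\Big)^{\frac1{2p}}\le T_\eta(R)\le C_\eta\log R .
\end{gather*}
\end{enumerate}
\end{teo}

Part (a) is elementary. Part (b) follows from the next two theorems.

\begin{teo}\label{return}
For every $\eta>0$ there exists $C_\eta$ with the following property. Let $u$ be a control, $0<a<b$ and $Q\ge3$. Assume that either
\begin{enumerate}[(i)]
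\item $T(u)+N(u)\le Q$ and $\log(b/a)\ge C_\eta Q\log Q$, or
\item $T(u)\le Q$ and $\log(b/a)\ge C_\eta Q^{2p}\log^3Q$.
\end{enumerate}
Then $\dist(U_\delta[u],G)\le\eta$ for some $\delta\in[a,b]$.
\end{teo}

\begin{teo}\label{upper}
Assume \eqref{lie}. For every $\eta>0$, $g\in SU(n)$, $a>0$ and $b\ge2a$, there exists a piecewise constant control $u$ such that
\[
\sup_{\delta\in[a,b]}\|U_\delta[u]-g\|\le\eta,\qquad
T(u)+N(u)\le C_\eta\log\frac ba,\qquad \|u\|_\infty\le\frac{C_\eta}a .
\]
\end{teo}

Symmetry gives a large class of systems with $G\ne SU(n)$. A parity operator which commutes with $H_0$ and anticommutes with $H_1$ permutes the projectors $\Pi_\lambda$. It therefore commutes with $Z$ and with $G$. Every transfer between states of opposite parities then falls under case (b).

\subsubsection{Application to two-level systems}

For $E\neq0$ and $\kappa\in\R$, let
\[
H_0=\begin{pmatrix}E&0\\0&-E\end{pmatrix},\qquad
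H_1=\begin{pmatrix}\kappa&1\\1&-\kappa\end{pmatrix},\qquad
\cF(\delta)=|\langle U_\delta[u]e_1,e_2\rangle|^2 ,
\]
where $(e_1,e_2)$ is the canonical basis of $\C^2$. The system of \cite{ABS} corresponds to $\kappa=0$.

\begin{teo}\label{two}
Fix $a>0$ and $\eta\in(0,1)$, and write $R=b/a$.
\begin{enumerate}[(a)]
\item If $\kappa\ne0$, some control satisfies $\cF\ge1-\eta$ on $[a,+\infty)$.
\item If $\kappa=0$, every control satisfies $\liminf_{\delta\to+\infty}\cF(\delta)=0$. Moreover, if $\cF\ge1-\eta$ on $[a,b]$ and $R$ is large, then
\[
T(u)+N(u)\ge c_\eta\frac{\log R}{\log\log R},\qquad
T(u)\ge c_\eta\frac{(\log R)^{1/2}}{(\log\log R)^{3/2}} .
\]
\item For every $\kappa$, $M>0$ and $R\ge2$, some piecewise constant control with values in $[-M,M]$ satisfies $\cF\ge1-\eta$ on $[a,b]$ and $T(u)+N(u)\le C_{\eta,a,M}\log R$.
\end{enumerate}
\end{teo}

Part (c) is a quantitative form of the ensemble controllability theorem of \cite{ABS}. The difference between (a) and (b) cannot be seen within the RWA, which discards the terms proportional to $\kappa u$.

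\section{APPROXIMATION RESULTS}

\subsection{Averaging and Zeno pulses}

We start from a standard estimate (see \cite{ABS,BFGY} for related statements).

\begin{lem}\label{av}
Let $V,V'$ be the propagators of two Hamiltonians $H(t),H'(t)$ of norm at most $h$ on $[0,T]$. Then
\[
\|V(T)-V'(T)\|\le\min\Big\{\int_0^T\|H-H'\|,\ (1+2hT)\sup_{t\le T}\Big\|\int_0^t(H-H')\Big\|\Big\}.
\]
\end{lem}
\begin{proof}
We have $V'(T)^*V(T)-\Id=-i\int_0^T V'^*(H-H')V$. This gives the first bound, and an integration by parts gives the second one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, assuming Theorems \ref{return} and \ref{upper}]
(a) One-parameter subgroups of $SU(n)$ are recurrent. Hence every element of $G$ is a limit of finite products of factors $e^{-itH_0}$ and $e^{-itZ}$ with $t>0$. The former are produced by $u=0$. For the latter, take $u=M$ on $[0,t/2]$ and $u=-M$ on $(t/2,t]$. Then $\theta(t)=0$, and the primitive of $\tilde H_\delta-Z$ is bounded by $C/(\delta M)$. By Lemma \ref{av}, $U_\delta[u]\to e^{-itZ}$ as $M\to+\infty$, uniformly for $\delta\ge1$.

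(b) Apply Theorem \ref{return} with tolerance $(\dist(\cA,G)-\eta)/2$. A control which is $\eta$-accurate on $[1,R]$ can satisfy neither (i) nor (ii). This proves the first claim and the two lower bounds. The upper bounds follow from Theorem \ref{upper}.
\end{proof}

In the two proofs below we take $[a,b]=[1,R]$. By increasing $C_\eta$, we may assume that $Q$ is large in terms of $\eta$.

\subsection{Piecewise monotone controls}

\begin{proof}[Proof of Theorem \ref{return} under assumption (i)]
Split $[0,T]$ into at most $2Q$ intervals $I_k$ on which $u$ is monotone and does not change sign. Let $t_k$ be an endpoint of $I_k$ towards which $|u|$ is nonincreasing. For $\delta>0$, call a time $t$ \emph{weak} if $\delta|u(t)|\le Q^{-3}$, \emph{strong} if $\delta|u(t)|\ge Q^3$, and \emph{intermediate} otherwise. We first show that it is enough to find $\delta\in[1,R]$ such that
\begin{enumerate}[(A)]
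\item $\|e^{i\delta\theta(t)H_1}-\Id\|\le Q^{-2}$ for $t=T$ and for every $t=t_k$;
\item the set of intermediate times has measure at most $\eta_0=\eta/(4\|H_0\|)$.
\end{enumerate}

The weak times of $I_k$, if any, form an interval with endpoint $t_k$. On this interval $\delta|\theta(t)-\theta(t_k)|\le Q^{-2}$, so that $\|\tilde H_\delta-H_0\|\le CQ^{-2}$ by (A). Replace $\tilde H_\delta$ by $H_0$ at weak times and by $Z$ at intermediate times. By the first bound of Lemma \ref{av}, the propagator changes by at most $\eta/2+C/Q$.

The strong times of $I_k$ also form an interval, on which $1/u$ is monotone. On any subinterval, an integration by parts gives the van der Corput estimate $|\int e^{i\omega\delta\theta}|\le3/(\omega Q^3)$. By the second bound of Lemma \ref{av}, replacing $\tilde H_\delta$ by $Z$ at strong times costs at most $C/Q$. The resulting propagator belongs to $G$. Using (A) at $t=T$, we get $\dist(U_\delta[u],G)\le\eta/2+C/Q\le\eta$.

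It remains to find $\delta$. Call the dyadic interval $[2^j,2^{j+1})$ \emph{bad} if the set
\[
\{t:2^{-j-1}Q^{-3}<|u(t)|<2^{-j}Q^3\}
\]
has measure larger than $\eta_0$. Each time belongs to at most $C\log Q$ such sets, so there are at most $C_\eta Q\log Q$ bad intervals. Condition (B) holds for every $\delta$ outside them.

Apply the pigeonhole principle to the phases $x\lambda\theta(t)$ modulo $2\pi$, where $\lambda$ is an eigenvalue of $H_1$ and $t$ is one of the times in (A). This gives a set $X$ of at least $\lfloor R\rfloor e^{-CQ\log Q}$ integers $x\in[1,R]$ all of whose differences satisfy (A).

Now, a finite set whose positive differences meet at most $B$ dyadic intervals has at most $2^B$ elements. Indeed, if its diameter lies in $[2^j,2^{j+1})$, cutting it at the midpoint gives two sets of diameter less than $2^j$, and one concludes by induction on $B$. Under (i), some positive difference $\delta$ of elements of $X$ therefore avoids all bad intervals.
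\end{proof}

\subsection{Arbitrary controls}

For a general control there is no finite list of phases to which the pigeonhole principle could be applied. We use instead the following lemma, in the spirit of \cite{Eld}.

\begin{lem}\label{loc}
Let $(v_x)_{x\in X}$ be a finite family in a real Hilbert space with $\|v_x\|^2\le B$, and let $s>0$. There exists a probability measure $\nu$ on $X$ such that $\max_x\nu(x)\le e^{2sB}/|X|$ and
\[
\E_\nu\, e^{\langle w,v-\E_\nu v\rangle}\le e^{\|w\|^2/(2s)}\qquad\text{for every vector }w .
\]
\end{lem}
\begin{proof}
The function $\Phi(h)=\log\sum_xe^{\langle h,v_x\rangle}-\|h\|^2/(2s)$ attains its global maximum at some $h$ in the span of the $v_x$. Take $\nu(x)$ proportional to $e^{\langle h,v_x\rangle}$. Criticality gives $h=s\E_\nu v$. Hence $|\langle h,v_x\rangle|\le sB$, which proves the first claim. The second one is the inequality $\Phi(h+w)\le\Phi(h)$.
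\end{proof}

\begin{proof}[Proof of Theorem \ref{return} under assumption (ii)]
We choose $\delta$ at random.

\emph{Step 1: the law of $\delta$.} Write $\Omega=\{\omega_1,\dots,\omega_p\}$. For $\alpha\in\mathbb Z^{p-1}$ set $\gamma^\alpha=\prod_{j<p}(\omega_j/\omega_p)^{\alpha_j}$, and let $B_k=\{\alpha:|\alpha|_\infty\le k\}$. (If $p=1$, then $B_k=\{0\}$ and $\gamma^0=1$.) Let $k_0=\lceil C_\eta Q\rceil$, with a constant chosen in Step 2, and set
\[
d=|B_{k_0+1}|\le C_\eta Q^{p-1},\qquad D=\sum_{\alpha\in B_{k_0}}\gamma^\alpha\le e^{C_\eta Q}.
\]
By the pigeonhole principle, there is a set $X$ of at least $\lfloor R/D\rfloor e^{-Cd\log(dQ)}$ integers in $[1,R/D]$ such that
\begin{equation}\label{endphase}
\|e^{i(x-y)\gamma^\alpha\theta(T)H_1}-\Id\|\le\frac1{dQ}\qquad(x,y\in X,\ \alpha\in B_{k_0}).
\end{equation}
Apply Lemma \ref{loc} to
\[
v_x=\big(e^{ix\omega_p\gamma^\alpha\theta(\cdot)}\big)_{\alpha\in B_{k_0+1}}\in L^2([0,T],\C)^d,\qquad B=dQ,\qquad s=C_0dQ\log^3Q,
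\]
where $C_0$ is chosen in Step 3. Since $sB\le C_\eta Q^{2p}\log^3Q$, assumption (ii) with a large enough constant gives $\max\nu\le1/20$. For an integer $1\le k\le k_0$, let
\[
\delta=\sum_{\alpha\in B_k}\gamma^\alpha(x_\alpha-y_\alpha),
\]
where the $x_\alpha,y_\alpha$ are independent with law $\nu$. Then $|\delta|\le R$, and $\|e^{i\delta\theta(T)H_1}-\Id\|\le1/Q$ by \eqref{endphase}. Conditioning on all variables except $x_0$ gives $\mathbb P(|\delta|<1)\le1/10$. The law of $\delta$ is symmetric, so $\mathbb P(\delta\in[1,R])\ge9/20$.

\emph{Step 2: the mean Hamiltonian.} Set $q_\alpha(t)=|\E_\nu e^{ix\omega_p\gamma^\alpha\theta(t)}|^2\in[0,1]$ and $\pi_k=\prod_{\alpha\in B_k}q_\alpha$. For $\omega\in\Omega$, the function $\E e^{i\omega\delta\theta}$ is the product of the $q_\alpha$ over a translate of $B_k$ which contains $B_{k-1}$ and is contained in $B_{k+1}$. Therefore
\[
|\E e^{i\omega\delta\theta}-\pi_k|\le\pi_{k-1}-\pi_{k+1}.
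\]
The right-hand sides sum to at most $2$. We can thus fix $k$ with $\int_0^T(\pi_{k-1}-\pi_{k+1})\le2Q/k_0$. If $k_0/Q$ is large in terms of $\eta$, then $\bar H=\E\tilde H_\delta$ is within $\eta/2$ of $\pi_kH_0+(1-\pi_k)Z$ in $L^1([0,T])$. The latter Hamiltonian generates a flow in $G$. So the propagator $P(t)$ of $\bar H$ satisfies $\dist(P(T),G)\le\eta/2$.

\emph{Step 3: the fluctuations.} We have $V_\delta=P(T)W(T)$, where
\[
\frac{dW}{dt}=AW,\qquad W(0)=\Id,\qquad A=-iP^*(\tilde H_\delta-\bar H)P .
\]
Let $\omega\in\Omega$, let $w\in L^2([0,T],\C)$ be deterministic, and consider
\[
\zeta=\operatorname{Re}\int_0^Tw\,\big(e^{i\omega\delta\theta}-\E e^{i\omega\delta\theta}\big)\,dt .
\]
The function $e^{i\omega\delta\theta}$ is a product of at most $2d$ independent factors of modulus one. Each is a component of some $v_{x_\alpha}$ or the conjugate of a component of some $v_{y_\alpha}$. Revealing them one by one, we write $\zeta$ as a sum of martingale differences $\langle w',v-\E_\nu v\rangle$, where $w'$ depends only on the previous variables and $\|w'\|\le\|w\|_{L^2}$. By Lemma \ref{loc}, $\E e^{\lambda\zeta}\le\exp(d\lambda^2\|w\|^2_{L^2}/s)$ for every $\lambda\in\R$.

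For an interval $I$, the real and imaginary parts of the entries of $\int_IA$ are sums of $p$ such variables, with $\|w\|_{L^2}^2\le C|I|$. Let $l_0=\lceil4\log_2Q\rceil$ and $\epsilon=1/(2l_0+2)$. Call \emph{intervals of generation $l$} the $2^l$ equal parts of $[0,T]$. For each of them, the inequality
\begin{equation}\label{noise}
\Big\|\int_IA\Big\|\le\epsilon2^{-l/2}
\end{equation}
fails with probability at most $C\exp(-c\epsilon^2s/(dQ))$. There are at most $4Q^4$ intervals of generation at most $l_0$. If $C_0$ is large, \eqref{noise} holds for all of them with probability at least $9/10$. We fix $\delta\in[1,R]$ for which this is the case.

\emph{Step 4: from integrals to flows.} We use a dyadic argument of the type found in rough path theory. Let $W_I$ be the flow of $A$ across $I$. Let $r_l$ be the maximum of $\|W_I-\Id-\int_IA\|$ over the intervals of generation $l$. If $I'$ and $I''$ are the first and second halves of $I$, then
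\[
W_I-\Id=(W_{I'}-\Id)+(W_{I''}-\Id)+(W_{I''}-\Id)(W_{I'}-\Id).
\]
Hence $r_l\le2r_{l+1}+(\epsilon2^{-(l+1)/2}+r_{l+1})^2$ for $l<l_0$. We claim that
\[
r_l\le2(l_0-l+1)\epsilon^22^{-l}\le\epsilon2^{-l}\qquad(0\le l\le l_0).
\]
Since $A$ is bounded, $r_{l_0}\le CQ^24^{-l_0}\le CQ^{-2}2^{-l_0}$, which gives the claim for $l=l_0$ and $Q$ large. If the claim holds for $l+1$, the square above is at most $2\epsilon^22^{-l}$, so it holds for $l$. In particular $\|W(T)-\Id\|\le2\epsilon$, and
\[
\dist(U_\delta[u],G)\le\frac1Q+\frac\eta2+2\epsilon\le\eta .\qedhere
\]
\end{proof}

\section{CONSTRUCTION OF THE CONTROLS}

In this section we assume \eqref{lie} and prove Theorem \ref{upper}. The control is a concatenation of a fixed number of \emph{sweeps}. A sweep consists of blocks of a common duration $m$, whose amplitudes decrease geometrically. Each block acts as prescribed on one scale of values of $\delta$, but also disturbs the smaller scales. The total disturbance has Lipschitz constant $O(m)$. The key point is that an action with Lipschitz constant $\Lambda$ only requires $m=O(\sqrt{\Lambda\log\Lambda})$. For $\Lambda$ large, the disturbance can therefore be compensated in advance.

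\subsection{Averaged Hamiltonians}

For a probability density $f$ on $\R$, set
\[
H[f](\delta)=\int e^{i\delta\theta H_1}H_0e^{-i\delta\theta H_1}f(\theta)\,d\theta
=Z+\sum_{\omega\in\Omega}\big(\hat f(\omega\delta)K_\omega+\text{h.c.}\big).
\]

\begin{lem}\label{real}
Let $\ell,B,\eta>0$. Let $f$ be a smooth probability density such that $B^{-1}\le(1+\theta^2)^2f(\theta)\le B$ and $\|f'\|_{L^1}\le B$. There exists a piecewise constant control $u$ on $[0,\ell]$, whose amplitude and number of pieces are at most $C_{\ell,B,\eta}$, such that
\[
\|U_\delta[u]-e^{-i\ell H[f](\delta)}\|\le\eta\min(\delta,\delta^{-1})^{1/2}\qquad\text{for every }\delta>0 .
\]
\end{lem}
\begin{proof}
Let $A$ be a large integer. Restrict $f$ to $[-A,A]$, average it over consecutive intervals of length $1/A$, and normalize. The resulting density $f_A$ satisfies $\|f-f_A\|_{L^1}\le C_B/A$. Its first absolute moment and its total variation are at most $C_B$. Hence, for $\xi>0$,
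\[
|\hat f(\xi)-\hat f_A(\xi)|\le C_B\min(A^{-1},\xi,\xi^{-1})\le C_BA^{-1/2}\min(\xi,\xi^{-1})^{1/2}.
\]
So we can fix $A$ and prove the estimate for $f_A$, with $\eta/2$ in place of $\eta$. Constants may now depend on $\ell,B,\eta$.

Let $\theta$ travel from $0$ to $A$, then to $-A$, and back to $0$, with speed $|u|=2k/(\ell f_A(\theta))$. This loop has $4A^2$ pieces and lasts $\ell/k$. The mean of $\tilde H_\delta$ along it is $H[f_A](\delta)$. Repeat it $k$ times. The primitive of $\tilde H_\delta-H[f_A](\delta)$ then vanishes after each loop. It is bounded by $C\delta/k$, because both Hamiltonians equal $H_0+O(\delta)$. It is also bounded by $C/(k\delta)$. Indeed, $H[f_A](\delta)-Z=O(1/\delta)$, and the integral of $\tilde H_\delta-Z$ over any subinterval of a piece is $O(1/(k\delta))$. Since $\theta(\ell)=0$, Lemma \ref{av} bounds the error by $C\min(\delta,\delta^{-1})/k$. We conclude by taking $k$ large.
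\end{proof}

\subsection{Acting on one scale}

Let $\omega_-=\min\Omega$ and $\omega_+=\max\Omega$. For $r>1$ set $I_1=[r^{-1},r]$ and $I_2=[r^{-2},r^2]$. Fix $r$ so that the intervals $\omega I_2$, $\omega\in\Omega$, are pairwise disjoint. Fix $0<\xi_0<\xi_1$ so that they all lie in $(\xi_0,\xi_1)$. For $h\in C_c^\infty((\xi_0,\xi_1),\C)$ and $t\in\R$, define
\[
Y[h,t](\delta)=-ie^{itZ}\sum_{\omega\in\Omega}\big(h(\omega\delta)K_\omega+\text{h.c.}\big)e^{-itZ}\in su(n).
\]
This function vanishes outside $I_3=[\xi_0/\omega_+,\xi_1/\omega_-]\supset I_2$. Let $\psi_h$ be the real Schwartz function with $\hat\psi_h=h$ on $[0,+\infty)$. Its integral is zero.

Set $c_0=\omega_-\xi_0/\omega_+$. Let $\varrho$ be the convolution of $(1+\theta^2)^{-2}$ with $(\sin(c_0\theta/4)/\theta)^4$, normalized to have integral one. Then $c\le(1+\theta^2)^2\varrho\le C$, and $\hat\varrho$ is a $C^1$ function vanishing outside $(-c_0,c_0)$. For $\Lambda\ge2$, define
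\[
f_\Lambda(\theta)=\tfrac12\varrho(\theta)+\tfrac1{2\Lambda}\varrho(\theta/\Lambda).
\]
By the choice of $c_0$,
\begin{equation}\label{zeno}
H[f_\Lambda](\delta)=Z\qquad\text{for }\delta\ge\min I_3 .
\end{equation}

\begin{lem}\label{iso}
Let $X_0\in su(n)$. For real $\phi_+,\phi_-\in C^\infty$ supported in $I_2$, set $h_\pm(\xi)=\phi_\pm(\xi/\omega_\pm)$. Then the function $\phi_+\phi_-X_0$ is equal on $(0,+\infty)$ to a Lie polynomial in $Y[h_+,0]$, $Y[h_-,0]$ and finitely many other functions $Y[h,t]$. The polynomial and these other functions do not depend on $\phi_\pm$.
\end{lem}
\begin{proof}
Let $\mathcal S$ be the set of matrices $-ie^{itZ}(zK_\omega+\text{h.c.})e^{-itZ}$ with $z\in\C$, $t\in\R$, $\omega\in\Omega$. The Lie algebra generated by $\mathcal S$ contains $i(H_0-Z)\ne0$. It is invariant under conjugation by $e^{itZ}$ and by $e^{itH_1}$. It is thus normalized by $iH_0$ and $iH_1$, and it is an ideal by \eqref{lie}. As $su(n)$ is simple, $\mathcal S$ generates $su(n)$.

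Set $P_\pm=-i(K_{\omega_\pm}+\text{h.c.})\neq0$. The smallest subspace which contains $P_+$ and is invariant under all $\ad_S$, $S\in\mathcal S$, is a nonzero ideal, hence equal to $su(n)$. The same holds for $P_-$. Consequently $X_0$ is a linear combination of brackets $[D_+P_+,D_-P_-]$, where $D_\pm$ are products of operators $\ad_S$.

Since the intervals $\omega I_2$ are disjoint, each $S\in\mathcal S$ coincides on $I_2$ with some $Y[h,t]$. In the expression of $X_0$, replace each $S$ by such a function, and replace $P_\pm$ by $Y[h_\pm,0]$. On $I_2$ we have $Y[h_\pm,0]=\phi_\pm P_\pm$, so we obtain $\phi_+\phi_-X_0$. To the left of $I_2$ the function $Y[h_+,0]$ vanishes, and to the right of $I_2$ the function $Y[h_-,0]$ vanishes. So all the brackets are zero outside $I_2$.
\end{proof}

\begin{lem}\label{word}
For every $\eta>0$ there exist $q\in\mathbb N$ and $C_\eta$ with the following property. Let $\Lambda\ge2$, and let $X:(0,+\infty)\to su(n)$ be supported in $I_1$, with $\|X\|\le1$ and $\Lip(X)\le\Lambda+1/\log r$. Then there exist $h_l$ and $t_l$, $1\le l\le q$, such that
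\[
|h_l|\le C_\eta,\qquad|\psi_{h_l}|\le C_\eta\sqrt{\Lambda\log\Lambda}\,f_\Lambda,\qquad
\sup_{\delta>0}\big\|e^{Y[h_q,t_q]}\cdots e^{Y[h_1,t_1]}-e^{X}\big\|\le\eta .
\]
\end{lem}
\begin{proof}
Fix a smooth $\beta_+\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\beta_+(\cdot-k)=1$. Fix a smooth real $\beta_-$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Let $L=C_\eta\Lambda$ with $C_\eta$ large. Then $X$ is uniformly within $\eta/2$ of
\[
X'(\delta)=\sum_{k/L\in I_1}X(k/L)\,\beta_+(L\delta-k),
\]
and the corresponding functions $\beta_\pm(L\delta-k)$ are supported in $I_2$.

Expand $X'$ in a basis of $su(n)$ and split the indices $k$ into classes modulo $4$. This writes $X'$ as a sum of $4(n^2-1)$ terms $\phi_+\phi_-X_0$. Here $X_0$ is a basis vector and
\[
\phi_\pm(\delta)=\sum_k\varepsilon_kc_k^\pm\beta_\pm(L\delta-k),\qquad |c_k^+|\le C,\quad c_k^-=1,
\]
where $k$ runs through one class. The signs $\varepsilon_k=\pm1$ are arbitrary, since they cancel in the product.

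By the Salem--Zygmund inequality \cite{Kah}, a trigonometric polynomial of degree $O(L)$ with bounded coefficients and independent random signs has supremum $O(\sqrt{L\log L})$ with probability at least $2/3$. We can thus choose the signs so that this holds for both polynomials $\sum_k\varepsilon_kc_k^\pm e^{ikx}$. With $h_\pm$ as in Lemma \ref{iso}, Fourier inversion gives
\[
|\psi_{h_\pm}(\theta)|\le\frac{C\sqrt{L\log L}}{L}\,\Big|\hat\beta_\pm\Big(\frac{\omega_\pm\theta}L\Big)\Big|
\le C_\eta\sqrt{\Lambda\log\Lambda}\,f_\Lambda(\theta).
\]
Moreover $|h_\pm|\le C$. The fixed functions $h$ of Lemma \ref{iso} satisfy the same bounds, since $|\psi_h|\le C\varrho$.

Thus $X'$ is a fixed Lie polynomial in a fixed number of uniformly bounded functions $Y[h,t]$. The Lie--Trotter and commutator product formulas converge uniformly on bounded sets of matrices. Applying them repeatedly, we approximate $e^{X'}$ within $\eta/2$ by a product of factors $e^{\lambda Y[h,t]}=e^{Y[\lambda h,t]}$. The number of factors and the real numbers $\lambda$ depend only on $\eta$.
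\end{proof}

\subsection{Sweeping through the scales}

For $m>0$ and $J\in\mathbb N$, define
\[
\Gamma(\delta)=e^{-imH[f_\Lambda](\delta/r^J)}\cdots e^{-imH[f_\Lambda](\delta/r)}e^{-imH[f_\Lambda](\delta)}\in SU(n).
\]
Since $\hat\varrho'$ is bounded and compactly supported, the sum of $|\xi\hat\varrho'(\xi)|$ over any geometric progression of ratio $r$ is at most $C$. Therefore
\begin{equation}\label{lipgamma}
\Lip(\Gamma)\le Cm,\qquad\text{uniformly in }J\text{ and }\Lambda .
\end{equation}

\begin{prop}\label{sweep}
For $\eta>0$ and $\Lambda\ge2$ there exists $0<m\le C_\eta\sqrt{\Lambda\log\Lambda}$ with the following property. For every $J$ and every $X:(0,+\infty)\to su(n)$ with $\|X\|\le1$ and $\Lip(X)\le\Lambda$, some piecewise constant control $u$ satisfies
\[
\|U_\delta[u]-\Gamma(\delta)e^{X(\delta)}\|\le C\eta\qquad\text{for }\delta\in[1,r^J].
\]
It consists of blocks $j=0,\dots,J$ of duration $m$. Block $j$ has at most $C_{\eta,\Lambda}$ pieces and amplitude at most $C_{\eta,\Lambda}r^{-j}$.
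\end{prop}
\begin{proof}
Set $X_j(\delta)=\max(0,1-|\log\delta|/\log r)\,X(r^j\delta)$. For $\delta\in[1,r^J]$, the matrices $X_j(\delta/r^j)$, $0\le j\le J$, commute and add up to $X(\delta)$. Apply Lemma \ref{word} to each $X_j$. We omit the dependence of $h_l,t_l$ on $j$. Choose $\eta'>0$, depending only on $\eta$, such that
\begin{equation}\label{good}
\|e^{itZ}-e^{it_lZ}\|\le\eta'
\end{equation}
implies $\|Y[h_l,t]-Y[h_l,t_l]\|\le\eta/q$.

Divide the time axis into \emph{cells} of length $\ell$, where $\ell\|Z\|\le\eta'/2$. By almost periodicity, the set $\{t:\|e^{itZ}-\Id\|\le\eta'/2\}$ has bounded gaps. So there exists $n_0$, depending only on $\eta$, such that for any $t_l$, among any $n_0$ consecutive cells there is one on which \eqref{good} holds. Let $n_1$ be the least integer with $n_1\ell\ge2C_\eta\sqrt{\Lambda\log\Lambda}$, where $C_\eta$ is the constant of Lemma \ref{word}. Set $m=qn_0n_1\ell$.

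Cut the block $[jm,(j+1)m]$ into $q$ equal parts. In the $l$-th part, select $n_1$ cells on which \eqref{good} holds, and attach to them the density $f=f_\Lambda+\psi_{h_l}/(n_1\ell)$. Attach $f=f_\Lambda$ to the other cells. Consider the auxiliary system whose Hamiltonian on each cell of block $j$ is $H[f](\delta/r^j)$.

Fix $\delta\in[1,r^J]$. The blocks with $\delta/r^j\ge\min I_3$ come first. On them we pass to the variable $e^{itZ}U(t)$. By \eqref{zeno}, its generator is $Y[h_l,t](\delta/r^j)/(n_1\ell)$ on the selected cells and zero on the others. In this frame the propagator of block $j$ is thus within $2\eta$ of $e^{X_j(\delta/r^j)}$. Both matrices are equal to $\Id$ unless $\delta/r^j\in I_3$, which happens for at most $C$ values of $j$. On the remaining blocks $\delta/r^j<\min I_3$, so that $H[f](\delta/r^j)=H[f_\Lambda](\delta/r^j)$ and $X_j(\delta/r^j)=0$. Returning to the original frame, we see that the auxiliary propagator is within $C\eta$ of $\Gamma(\delta)e^{X(\delta)}$.

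Each $f$ is a probability density with $f_\Lambda/2\le f\le3f_\Lambda/2$. Since $\hat f$ is supported in $[-\xi_1,\xi_1]$, Bernstein's inequality gives $\|f'\|_{L^1}\le\xi_1$. On each cell of block $j$, take the control of Lemma \ref{real} with tolerance $\eta\ell/m$, multiplied by $r^{-j}$. The additional error is at most $\eta\sum_j\min(\delta/r^j,r^j/\delta)^{1/2}\le C\eta$.
\end{proof}

\subsection{Compensation of the disturbance}

\begin{lem}\label{fact}
There exists an integer $k_*$, depending only on $n$, such that every $F:(0,+\infty)\to SU(n)$ with $\Lip(F)\le B$, $B>0$, can be written as $F=e^{Y_{k_*}}\cdots e^{Y_1}$, with $Y_k:(0,+\infty)\to su(n)$, $\|Y_k\|\le1$ and $\Lip(Y_k)\le CB$.
\end{lem}
\begin{proof}
Fix $\rho>0$ such that the principal logarithm is a Lipschitz map from the closed ball of radius $5\rho$ around $\Id$ in $SU(n)$ into the unit ball of $su(n)$. As a function of $x=(B/\rho)\log\delta$, the map $F$ is $\rho$-Lipschitz.

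Fix a finite $\rho$-net of $SU(n)$, and a smooth path from $\Id$ to each of its points. Join any two net points $y,y'$ at distance at most $3\rho$ by the arc $y\exp(x\log(y^{-1}y'))$, $x\in[0,1]$. Since $SU(n)$ is simply connected, there is a Lipschitz map $[0,1]^2\to SU(n)$ equal to $\Id$ on the bottom side, to this arc on the top side, and to the two fixed paths on the vertical sides. Only finitely many such maps are needed.

Choose a net point within $\rho$ of $F(x)$ for each $x\in\mathbb Z$, and glue the corresponding squares. We get a $C$-Lipschitz map $\Phi:\R\times[0,1]\to SU(n)$ with $\Phi(\cdot,0)=\Id$ and $\|\Phi(\cdot,1)-F\|\le5\rho$. For $k_*$ large, take
\[
Y_k=\log\Big(\Phi\big(\cdot,\tfrac k{k_*-1}\big)\Phi\big(\cdot,\tfrac{k-1}{k_*-1}\big)^{-1}\Big)\quad(k<k_*),\qquad
Y_{k_*}=\log\big(F\Phi(\cdot,1)^{-1}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
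Rescale so that $[a,b]=[1,R]$, and let $J=\lceil\log R/\log r\rceil$. For $\Lambda\ge2$, take $m$ as in Proposition \ref{sweep}. By \eqref{lipgamma} and Lemma \ref{fact},
\[
\Gamma^{-k_*}g=e^{Y_{k_*}}\cdots e^{Y_1},\qquad\|Y_k\|\le1,\qquad\Lip(Y_k)\le Cm .
\]
Set $X_k=\Gamma^{k-1}Y_k\Gamma^{1-k}$. Then $\|X_k\|\le1$ and $\Lip(X_k)\le Cm\le C_\eta\sqrt{\Lambda\log\Lambda}$. Fix $\Lambda$, depending only on $\eta$, so that the last quantity is at most $\Lambda$. Proposition \ref{sweep} then applies to each $X_k$. Moreover, for every $\delta$,
\[
(\Gamma e^{X_{k_*}})\cdots(\Gamma e^{X_1})=\Gamma^{k_*}e^{Y_{k_*}}\cdots e^{Y_1}=g .
\]
The concatenation of the $k_*$ sweeps therefore realizes $g$ within $C\eta$ on $[1,R]$. Its amplitude is at most $C_\eta$. Its duration and its number of pieces are at most $C_\eta(J+1)$. It remains to replace $\eta$ by $\eta/C$.
\end{proof}

\section{CONTROL OF TWO-LEVEL SYSTEMS}

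For the system of Theorem \ref{two}, Condition \eqref{lie} holds, $p=1$, and $Z=\frac{E\kappa}{1+\kappa^2}H_1$.

\subsection{Role of the longitudinal coupling}

\begin{proof}[Proof of Theorem \ref{two} (a) and (b)]
If $\kappa\ne0$, then $iH_0$ and $iZ$ generate $su(2)$. So $G=SU(2)$, and (a) follows from Theorem \ref{main} (a).

If $\kappa=0$, then $Z=0$ and $G$ is the diagonal subgroup of $SU(2)$. Hence $\cF(\delta)\le\dist(U_\delta[u],G)^2$. Theorem \ref{return} (ii), applied with arbitrarily small tolerance on intervals going to infinity, gives $\liminf\cF=0$. The two lower bounds follow from Theorem \ref{return} with tolerance $\sqrt{1-\eta}/2$.
\end{proof}

\subsection{Controls of prescribed amplitude}

We lower the amplitude by slowing down the control and undoing the excess of drift. The corrections are inserted at random instants, in the spirit of randomized product formulas \cite{Cam}.

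\begin{proof}[Proof of Theorem \ref{two} (c)]
Rescale so that $a=1$, which replaces $M$ by $aM$. Constants may depend on $\eta$ and $M$, but not on $R$ or $\delta$. Take the control built in the proof of Theorem \ref{upper}, with tolerance $\eta/4$ and with $ge_1=e_2$. By Proposition \ref{sweep}, at most $C$ of its pieces have amplitude larger than $M$. Each of these has a length $\ell\le C$ and a value $w$ with $|w|\le C$. It is enough to approximate the propagator of one such piece on $[1,R]$, within a fixed $\epsilon>0$, by a control bounded by $M$ whose duration and number of pieces are at most $C_\epsilon\log R$.

Set $\lambda=|w|/M$ and $\tau=\ell/k$, with $k\in\mathbb N$. By periodicity, there exists $t_*\in[0,2\pi/|E|]$ with $e^{-it_*H_0}=e^{i(\lambda-1)\tau H_0}$. For $x\in[0,1]$, apply successively the values $w/\lambda$, $0$, $w/\lambda$ during the times $\lambda\tau x$, $t_*$, $\lambda\tau(1-x)$. Call $B_\delta(x)$ the resulting propagator, and set $H(y)=e^{i\delta w\tau yH_1}H_0e^{-i\delta w\tau yH_1}$. In the interaction frame \eqref{inter} we find, uniformly in $\delta$,
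\begin{align*}
e^{i\delta w\tau H_1}B_\delta(x)&=\Id-i\lambda\tau\int_0^1H(y)\,dy+i(\lambda-1)\tau H(x)+O(k^{-2}),\\
e^{i\delta w\tau H_1}e^{-i\tau(H_0+\delta wH_1)}&=\Id-i\tau\int_0^1H(y)\,dy+O(k^{-2}).
\end{align*}
Let $x_1,\dots,x_k$ be independent and uniform in $[0,1]$. The mean of the first line agrees with the second line up to $O(k^{-2})$. Hence the mean of the product $B_\delta(x_k)\cdots B_\delta(x_1)$ is $e^{-i\ell(H_0+\delta wH_1)}+O(1/k)$.

Changing one variable $x_j$ changes this product by $O(1/k)$. By the bounded differences inequality \cite{McD}, applied to each entry, the product deviates from its mean by more than $\epsilon/3$ with probability at most $Ce^{-c\epsilon^2k}$. Both the product and $e^{-i\ell(H_0+\delta wH_1)}$ are Lipschitz in $\delta$, with constant $\|H_1\||w|\ell\le C$. A union bound over a grid of $C_\epsilon R$ points of $[1,R]$ shows that, for $k=\lceil C_\epsilon\log R\rceil$, some choice of $x_1,\dots,x_k$ gives an error at most $\epsilon$ on the whole interval. The corresponding control has $3k$ pieces, amplitude $M$, and duration at most $\lambda\ell+2\pi k/|E|$.
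\end{proof}

\end{document}
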